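# Iterations of dependent random maps without uniform contraction: optimal dependence rates and a threshold for the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear autoregressions with predetermined covariates when the random maps contract only on logarithmic average. The maps are Hölder in the covariates, in mean, with polynomially growing constants. The covariates form a Bernoulli shift with a moment of some positive order and functional dependence of order $e^{-c\psi(t)}$, where $\psi(t)/t$ is nonincreasing and $\psi(t)/\log t\to\infty$. When the mean one-step expansion is bounded, the solution has functional dependence of order $e^{-c\psi(\psi(t))}$, and this is optimal for every $\psi$, up to the constant $c$. The central limit theorem, for Hölder observables with more than two moments, holds throughout this class if and only if $\psi(\psi(t))/\log t\to\infty$. In particular, it can fail for a bounded scalar affine recursion whose coefficients are bounded and have dependence decaying faster than any power. We also find the optimal rates when the expansion is polynomial in the covariates, and for coalescing finite-state models with polynomially dependent predetermined covariates. The results apply to CHARN, GARCH, count, binary and categorical time series.

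## 1 Introduction

Inference for a time series model requires a stationary solution, and also some control of its tails and its memory. We consider the dynamic
$$X_t=F(X_{t-1},Z_{t-1},\varepsilon_t),\qquad t\in\mathbb Z,\tag{1}$$
where $(Z_t)$ is a covariate process and $(\varepsilon_t)$ is an i.i.d. noise.

Without covariates, the three properties come together. Wu and Shao (2004), following Diaconis and Freedman (1999), showed that contraction on logarithmic average and mild moment conditions give a solution with a moment of small order. The functional dependence measure of Wu (2005) then decays geometrically.

With covariates, a negative Lyapunov exponent still gives stationarity (Brandt, 1986; Elton, 1990). Debaly and Truquet (2021) obtained moments, dependence bounds and a central limit theorem from a contraction in conditional expectation. Its simplest form is
$$\sup_z\mathbb E\,d\big(F(x,z,\varepsilon_0),F(y,z,\varepsilon_0)\big)\le\kappa\, d(x,y),\qquad\kappa<1.\tag{2}$$
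The response then inherits the polynomial or geometric decay of the covariates. Since (2) is uniform in $z$, it excludes even occasional explosive regimes. Their paper leaves three questions open.

**1.** What can be said about moments when $\kappa$ is replaced by a function with $\mathbb E\log\kappa(Z_0)<0$? Their Section 2.2 shows that the marginal law of $\kappa(Z_0)$ does not decide this.

**2.** Can the dependence coefficients be controlled under such a condition, including for models with several lags?

**3.** Can they be controlled for binary and categorical models whose transition probabilities are not bounded below? This is the usual situation with unbounded covariates.

To our knowledge, later work does not settle these questions. Doukhan, Neumann and Truquet (2023) allow random contraction coefficients, under strict exogeneity, and prove stationarity and ergodicity. Kandji (2023) shows that a system with dependent inputs may have no moment, and gives a pathwise substitute. Truquet (2023), for discrete-valued series, and Lovas (2024), under drift and minorization conditions, transfer strong mixing from the covariates to the response. Bernoulli shifts, however, need not be mixing. Doukhan and Truquet (2026) show that functional dependence can fail for ergodic autoregressions with a positive Lyapunov exponent.

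We give optimal answers to the three questions. Suppose that the dependence of the covariates decays like $e^{-c\psi(t)}$, faster than any power, and that the mean one-step expansion is bounded. Under the regularity conditions of Section 2, the optimal decay for the response is
$$e^{-c\,\psi(\psi(t))}.$$
The mechanism is as follows. An innovation at lag $t$ moves the covariate by about $e^{-\psi(t)}$. An expanding spell of length about $\psi(t)$ makes this perturbation visible in the response. The covariates can produce such a spell with probability about $e^{-\psi(\psi(t))}$.

Geometric decay is a fixed point of this rule, so the theorem of Wu and Shao extends to dependent inputs. At the other end, the central limit theorem is guaranteed exactly when $\psi\circ\psi$ dominates the logarithm. Its threshold is thus a functional square root of the logarithm, that is, the inverse of a half-exponential function in the sense of Kneser (1950). Every stretched exponential decay of the covariates suffices. No decay $\exp(-(\log t)^\beta)$ does, however large $\beta$ is.

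Section 2 contains the general results. Section 3 treats finite state spaces, where polynomial rates survive and the type of exogeneity matters. Examples are given in Section 4 and a conclusion in Section 5. The proofs are in Section 6.

## 2 General results

### 2.1 Setting and assumptions

Let $(E,d)$ be a complete separable metric space. Fix $x_0\in E$ and write $|x|=d(x,x_0)$. Let $\xi_t=(\varepsilon_t,\eta_t)$ be i.i.d. and set $\mathcal F_t=\sigma(\xi_s:s\le t)$. The covariate $Z_t$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\ldots)$, with values in a Borel set $\mathcal Z\subset\mathbb R^e$.

The variables $\varepsilon_t$ and $\eta_t$ may be dependent, so the covariates are only *predetermined*. They are *strictly exogenous* if $\varepsilon_t$ and $\eta_t$ are independent. The map $F$ is measurable, and we set
$$\zeta_t=(Z_{t-1},\varepsilon_t),\qquad f_t=F(\cdot,\zeta_t),\qquad f_s^t=f_t\circ\cdots\circ f_s.$$

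Let $(\xi_t')$ be an independent copy of $(\xi_t)$. For a Bernoulli shift $V_t=H(\xi_t,\xi_{t-1},\ldots)$ with values in a metric space, $\overline V_t$ is obtained by replacing $\xi_0$ with $\xi_0'$. Similarly, $V_t^*$ is obtained by replacing $\xi_s$ with $\xi_s'$ for all $s\le0$. Since moments may not exist, we use the truncated functional dependence coefficients
$$\theta_t(V)=\mathbb E\big[1\wedge d(V_t,\overline V_t)\big],\qquad \delta_t(V)=\mathbb E\big[1\wedge d(V_t,V_t^*)\big].$$
They satisfy the usual relations $\theta_t\le\delta_t+\delta_{t+1}$ and $\delta_t\le\sum_{s\ge t}\theta_s$.

A *rate* is a continuous nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(t)/t$ is nonincreasing and $\psi(t)/\log t\to\infty$. The relation
$$\widetilde\psi\big(t\psi(t)\big)=\psi(t)$$
defines another rate $\widetilde\psi$. The letters $c,C$ denote positive constants that may change from line to line.

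**A1** The variable $|Z_0|$ has a moment of some positive order, and $\delta_t(Z)\le Ce^{-c\psi(t)}$ for a rate $\psi$.

**A2** There exist $b\ge0$ and $\nu\in(0,1]$ such that, for all $x,z,z'$, we have $\mathbb E|F(x_0,z,\varepsilon_0)|\le C(1+|z|)^b$ and
$$\mathbb E\,d\big(F(x,z,\varepsilon_0),F(x,z',\varepsilon_0)\big)\le C(1+|x|+|z|+|z'|)^b\,|z-z'|^\nu.$$

**A3** There exist $L_0\ge1$ and $b_0\ge0$ such that, with $L(z)=L_0(1+|z|)^{b_0}$ and for all $x,y,z$,
$$\mathbb E\,d\big(F(x,z,\varepsilon_0),F(y,z,\varepsilon_0)\big)\le L(z)\,d(x,y).$$

**A4** There exist $m\ge1$ and a positive measurable function $K=K(\zeta_1,\ldots,\zeta_m)$, continuous in the covariate arguments, with $\mathbb E\log^+K<\infty$ and $\mathbb E\log K<0$. Almost surely, for all $x,y$,
$$\mathbb E\big[K^{-1}d\big(f_1^m(x),f_1^m(y)\big)\,\big|\,\mathcal F_0\big]\le d(x,y).$$

This conditional expectation is an integral over $\xi_1,\ldots,\xi_m$ with the past held fixed. It may therefore be evaluated at $\mathcal F_0$-measurable points.

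**Notes**

A constant $K$ gives the uniform contraction of Debaly and Truquet. Assumption A4 also holds in the three situations below. The coefficients are assumed to be continuous in $z$, with an integrable $\log^+$. In each case, $K$ is the indicated factor plus a small constant.

1. *Lipschitz maps.* The Lipschitz constant of $f_1^n$ is at most $\|M(\zeta_n)\cdots M(\zeta_1)\|^o$ for some $o>0$, and the matrices $M(\zeta_t)$ have a negative top Lyapunov exponent. Use this factor with $n=m$ large.
2. *One-step contraction in mean.* The bound in A3 holds with $\kappa(z)$ in place of $L(z)$, and $\mathbb E\log\kappa(Z_0)<0$. Use $\kappa(Z_0)$. Strict exogeneity is not needed.
3. *Several lags, in mean.* The covariates are strictly exogenous and $d$ is an $\ell^1$ distance. Coordinatewise, $\mathbb E|F(x,z,\varepsilon_0)-F(y,z,\varepsilon_0)|_{vec}\preceq M(z)|x-y|_{vec}$, where $|\cdot|_{vec}$ is the vector of absolute values. The nonnegative matrices $M(Z_t)$ have a negative top Lyapunov exponent. Condition on $(\eta_t)$ and use $\|M(Z_{m-1})\cdots M(Z_0)\|$ with $m$ large.

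### 2.2 Tails and functional dependence

We distinguish three cases in A3 and attach a rate $\omega$ to each.

- **(N)** No expansion: $L\equiv1$. We set $\omega(u)=u$.
- **(B)** Bounded expansion: $b_0=0$. We set $\omega=\psi$.
- **(P)** Polynomial expansion: $b_0$ is arbitrary. We set $\omega=\widetilde\psi$.

**Theorem 1.** *Assume A1–A4.*

1. *The limit $X_t=\lim_n f_{t-n}^t(x_0)$ exists almost surely. It is a Bernoulli shift and the unique stationary solution of (1) adapted to $(\mathcal F_t)$.*
2. *For $u\ge1$, we have $\mathbb P(|X_0|>e^u)\le Ce^{-c\,\omega(u)}$.*
3. *For $t\ge1$,*
$$\mathbb P\big(d(X_t,X_t^*)>e^{-c\psi(t)}\big)\le Ce^{-c\,\omega(\psi(t))}.$$
*In particular, $\theta_t(X)+\delta_t(X)\le Ce^{-c\,\omega(\psi(t))}$.*

Point 1 is classical for Lipschitz maps and is included for completeness. The table gives the order of $\omega(\psi(t))$.

| $\psi(t)$ for large $t$ | (N) | (B) | (P) |
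|---|---|---|---|
| $t$ | $t$ | $t$ | $t^{1/2}$ |
| $t^\beta$, $0<\beta<1$ | $t^\beta$ | $t^{\beta^2}$ | $t^{\beta^2/(1+\beta)}$ |
| $(\log t)^\beta$, $\beta>1$ | $(\log t)^\beta$ | $(\log\log t)^\beta$ | $(\log\log t)^\beta$ |

Points 2 and 3 and the Cauchy–Schwarz inequality give geometric moment contraction for dependent maps.

**Corollary 1.** *Assume A1–A4 with $\psi(t)=t$, in case (B). Then, for some $s>0$, we have $\mathbb E|X_0|^s<\infty$ and $\mathbb E\,d(X_t,X_t^*)^s\le Ce^{-ct}$.*

### 2.3 Optimality

In case (N) there is no loss. In the other two cases, the bounds are attained by the scalar recursion
$$X_t=A_{t-1}X_{t-1}+B_{t-1},\qquad Z_t=(A_t,B_t).\tag{3}$$
Fix a rate $\psi$ and a number $\kappa>1$. We call $Z$ *admissible* if it satisfies A1, $A_t\ge0$, $|B_t|\le1$ and $\mathbb P(A_0=0)>0$. In case (B) we also require $A_t\in\{0,\kappa\}$. Assumptions A2–A4 then hold in the corresponding case, by Note 2 above.

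**Theorem 2.** *For every rate $\psi$ and every $\kappa>1$, the following hold in each of the cases (B) and (P).*

1. *There is an admissible $Z$ with $\mathbb P(X_0>e^u)\ge e^{-C\omega(u)}$ for all large $u$.*
2. *There is an admissible $Z$ with $|X_t|\le1$ and $\theta_t(X)\ge e^{-C\omega(\psi(t))}$ for all large $t$.*

**Note.** In case (B), a moment of positive order is therefore guaranteed exactly when $\psi$ grows linearly. In case (P) it is never guaranteed.

### 2.4 The threshold for the central limit theorem

A real function $g$ on a metric space with a base point is called *regular* if, for some $b\ge0$ and $\nu\in(0,1]$,
$$|g(v)-g(v')|\le C(1+|v|+|v'|)^b\,d(v,v')^\nu.$$
Products of spaces carry the sum of the distances. We say that $(G_t)$ satisfies the *invariance principle* if $n^{-1/2}\sum_{1\le t\le ns}(G_t-\mathbb EG_0)$, $s\in[0,1]$, converges weakly to a Brownian motion with variance $\sigma^2\ge0$.

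**Theorem 3.** *Fix a rate $\psi$ and one of the three cases. Consider the condition*
$$\lim_{t\to\infty}\frac{\omega(\psi(t))}{\log t}=\infty,\tag{4}$$
*which always holds in case (N).*

1. *Assume (4) and A1–A4. Let $G_t=g(X_t,Z_t,\ldots,X_{t-k},Z_{t-k})$, where $g$ is regular and $G_0\in\mathbb L^p$ for some $p>2$. Then $\|G_t-G_t^*\|_q$ decays faster than any power for $1\le q<p$, and $(G_t)$ satisfies the invariance principle.*
2. *Assume that (4) fails, and let $\kappa>1$ and $\beta\in(1/2,1)$. There is an admissible $Z$ for which the solution of (3) is centred and bounded by $1$, and*
$$\frac1{s_k}\sum_{t=1}^{N_k}X_t\ \Longrightarrow\ \text{the uniform law on }\{-1,1\}$$
*for some $N_k\to\infty$ and $s_k\ge N_k^\beta$.*

**Notes**

1. In point 2, by the convergence of types theorem, no centring and scaling of the partial sums gives a nondegenerate Gaussian limit.
2. In case (B), condition (4) holds for $\psi(t)=\exp((\log t)^\beta)$ with $0<\beta\le1$. It fails for $\psi(t)=(\log t)^\beta$ and for $\psi(t)=\exp((\log\log t)^\beta)$, for every $\beta>1$.
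3. In the examples for case (B), both $\kappa-1$ and $\mathbb P(A_0\ne0)$ can be arbitrarily small. The covariates are bounded, and their dependence coefficients decay faster than any power in every $\mathbb L^p$ with $p<\infty$. Hence the supremum in (2) cannot be replaced by a finite $\mathbb L^p$ norm, whatever polynomial decay is assumed for the covariates.

## 3 Finite state spaces and polynomial rates

Let $E$ be finite, with $d(x,y)=\mathbf 1_{x\ne y}$. We use the following assumptions.

**F1** For some $r\ge2$ and $a>0$, we have $\big\|1\wedge|Z_t-Z_t^*|\big\|_r=O(t^{-a})$.

**F2** For all $x,z,z'$, we have $\mathbb P\big(F(x,z,\varepsilon_0)\ne F(x,z',\varepsilon_0)\big)\le C|z-z'|$.

**F3** There is a measurable function $h=h(\zeta_1,\ldots,\zeta_m)\in[0,1]$, Lipschitz in the covariates uniformly in the noise, such that $\mathbb Eh>0$ and $f_1^m$ is constant whenever $h>0$.

Assumption F3 is a form of the coalescence condition of Debaly and Truquet (2021) and Truquet (2023). It ensures that (1) has a unique stationary solution. Assumptions F2–F3 imply A2–A4 in case (N), with $K=1-h/2$. Set
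$$a_1=\frac{a^2r}{1+ar},\qquad a_2=\min\Big(a,\frac{a^2r}{1+a}\Big).$$

**Theorem 4.**

1. *Under F1–F3, we have $\delta_t(X)\le t^{-a_1+o(1)}$. If $a_1>1/2$, every real function of $(X_t,\ldots,X_{t-k})$ satisfies the invariance principle.*
2. *If, in addition, the covariates are strictly exogenous, point 1 holds with $a_2$ in place of $a_1$.*
3. *For all $r\ge2$ and $a>0$, there is a model on $\{-1,0,1\}$ satisfying F1–F3 with $\theta_t(X)\ge ct^{-a_1}$ for large $t$. If $a_1<1/2$, there is a model on $\{-1,0,1\}$ satisfying F1–F3 whose partial sums have no nondegenerate Gaussian limit under any centring and scaling.*

**Note.** Feedback from the noise to the covariates changes the answer. Take $r=3$ and $a=0.6$. The invariance principle then always holds under strict exogeneity, but it can fail for predetermined covariates. For $r=2$, the critical exponent with predetermined covariates is $a=(1+\sqrt5)/4$.

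## 4 Examples

### 4.1 CHARN and GARCH models

Consider first
$$Y_t=g_1(Y_{t-1},\ldots,Y_{t-q},Z_{t-1})+\varepsilon_t\,g_2(Y_{t-1},\ldots,Y_{t-q},Z_{t-1}).$$
We assume $|g_j(y,z)-g_j(y',z)|\le\sum_ia_{i,j}(z)|y_i-y_i'|$, where the functions $g_j$ and $a_{i,j}\ge0$ are regular. The state consists of the last $q$ values of $Y$. Let $M(z,\varepsilon)$ be the companion matrix with first row $(a_{i,1}(z)+a_{i,2}(z)|\varepsilon|)_{i\le q}$.

Consider next $Y_t=\varepsilon_t\sqrt{v_t}$, where
$$v_t=\alpha_0(Z_{t-1})+\sum_{i=1}^q\big\{\alpha_i(Z_{t-1})Y_{t-i}^2+\beta_i(Z_{t-1})v_{t-i}\big\}$$
and the coefficients are regular and nonnegative. The state consists of the last $q$ values of $(Y^2,v)$. It follows an affine recursion, whose matrix we denote by $M(\zeta_t)$.

**Proposition 1.** *In either model, assume A1, that $|\varepsilon_0|$ has a moment of some positive order, and that $(M(\zeta_t))$ has a negative top Lyapunov exponent. Then A2–A4 hold in case (P), with $d(x,y)=\|x-y\|_1^o$ for small $o>0$. They hold in case (B) if the lag coefficients ($a_{i,j}$, or $\alpha_i$ and $\beta_i$ for $i\ge1$) are bounded.*

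### 4.2 Poisson autoregressions

Let $Y_t=N^{(t)}_{\lambda_t}$, where the $\varepsilon_t=N^{(t)}$ are Poisson processes with intensity one and
$$\lambda_t=\alpha_0(Z_{t-1})+\sum_{i=1}^q\big\{\alpha_i(Z_{t-1})Y_{t-i}+\beta_i(Z_{t-1})\lambda_{t-i}\big\}.$$
The coefficients are regular and nonnegative, and the state consists of the last $q$ values of $(Y,\lambda)$. Let $M(z)$ be the matrix of the affine map $x\mapsto\mathbb EF(x,z,\varepsilon_0)$.

**Proposition 2.** *Assume A1 and one of the following.*

1. *The covariates are strictly exogenous and $(M(Z_t))$ has a negative top Lyapunov exponent.*
2. *We have $q=1$, $\beta_1=0$ and $\mathbb E\log\alpha_1(Z_0)<0$, and the state is reduced to $Y_t$.*

*Then A2–A4 hold in case (P) for the $\ell^1$ distance. They hold in case (B) if the lag coefficients are bounded.*

### 4.3 Binary choice and categorical time series

In the binary model, $Y_t=\mathbf 1\{g(Y_{t-1},\ldots,Y_{t-q},Z_{t-1})+\varepsilon_t>0\}$. We assume that $g$ is Lipschitz in $z$, and that the distribution function of $\varepsilon_0$ is Lipschitz and everywhere less than $1$.

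In the categorical model, $Y_t$ has conditional law $P_{Z_{t-1}}(\cdot\,|\,Y_{t-1},\ldots,Y_{t-q})$ on $\{1,\ldots,N\}$. It is generated from a uniform $\varepsilon_t$ by the quantile transform. We assume that $P_z(i|y)$ is positive and Lipschitz in $z$.

**Proposition 3.** *Both models satisfy F2–F3, the state being the last $q$ values of $Y$.*

**Note.** This covers multinomial logit models with unbounded covariates, and the binary model with interactions left open in Section 4.4 of Debaly and Truquet (2021). Under A1, these models inherit the rate $\psi$ without loss. Under F1, Theorem 4 applies.

## 5 Conclusion

Under A1–A4, uniform contraction can be dropped at a price determined by the possible expansion of the maps. With bounded expansion, geometric dependence is preserved and slower rates are composed with themselves.

Our results are optimal over classes of models, and they do not identify the constants in the exponents. The counterexamples (3) have no additive noise, so they do not rule out better limit theorems under a minorization condition. We also make no claim about the optimality of $a_2$ in Theorem 4.

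## 6 Proofs of the results

We use the following properties of a rate without comment:

- $\min(\lambda,1)\psi(t)\le\psi(\lambda t)\le\max(\lambda,1)\psi(t)$ for $\lambda>0$;
- $\psi(t)\le\psi(1)t$ for $t\ge1$;
- $\sum_{k\ge n}k^be^{-c\psi(k)}\le Ce^{-c\psi(n)/2}$.

Upper bounds need only be proved for large values of the argument.

### 6.1 Two lemmas

For power rates, bounds of the following type appear in Merlevède, Peligrad and Rio (2009, 2011), with a logarithmic loss in the bounded geometric case. We need arbitrary rates and no such loss, so we give a proof.

**Lemma 1.** *Let $U$ be a real Bernoulli shift over an i.i.d. sequence $(\xi_t)$. For $\tau>0$, set $P_n=\mathbb P\big(\sum_{t=1}^n(U_t-\mathbb EU_0)>\tau n\big)$.*

*(a) If $U$ is bounded and $\delta_t(U)\le Ce^{-c\psi(t)}$, then $P_n\le Ce^{-c\psi(n)}$.*

*(b) If $|U_0|$ has an exponential moment and $\delta_t(U)\le Ce^{-c\psi(t)}$, then $P_n\le Ce^{-c\widetilde\psi(n)}$.*

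*(c) If $U$ is bounded and $\|U_t-U_t^*\|_r=O(t^{-a})$ with $r\ge1$, then $P_n\le C(\log n/n)^{ar}$ for $n\ge2$.*

*Proof.* Put $U_t^{[\ell]}=\mathbb E[U_t\,|\,\xi_t,\ldots,\xi_{t-\ell+1}]$. Since $U_\ell^{[\ell]}=\mathbb E[U_\ell^*|\mathcal F_\ell]$, we have
$$\|U_0-U_0^{[\ell]}\|_r\le\|U_\ell-U_\ell^*\|_r.$$
In (a) and (b), the right side with $r=1$ is at most $\delta_\ell(U)+2\|U_0\|_2\,\delta_\ell(U)^{1/2}\le Ce^{-c\psi(\ell)}$.

The variables $U_t^{[\ell]}$ in one residue class modulo $\ell$ are independent. For a small fixed $\lambda>0$, the inequalities of Hölder and Jensen give
$$\mathbb E\exp\Big(\frac\lambda\ell\sum_{t=1}^n(U_t^{[\ell]}-\mathbb EU_0)\Big)\le\big(\mathbb Ee^{\lambda(U_0-\mathbb EU_0)}\big)^{n/\ell}\le e^{\lambda\tau n/(8\ell)}.$$
Hence
$$\mathbb P\Big(\sum_{t=1}^n(U_t^{[\ell]}-\mathbb EU_0)>\tau n/4\Big)\le e^{-cn/\ell}.\tag{5}$$
By Markov's inequality, $P_n\le e^{-cn/\ell}+C\|U_0-U_0^{[\ell]}\|_r^r$. For (b), take $r=1$ and $\ell=\lceil v\rceil$, where $v\psi(v)=n$. For (c), take $\ell=\lceil c'n/\log n\rceil$ with $c'$ small.

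For (a), we may assume $|U_t|\le1$. Call the integer interval $I=\{t-2^k+1,\ldots,t\}$ *bad* if $k>k_0$ and
$$\big|U_t^{[2^k]}-U_t^{[2^{k-1}]}\big|>\tau2^{-k-2}.$$
This event depends only on $(\xi_s)_{s\in I}$. By Markov's inequality, we can choose $c_1>0$ and then $k_0$ so that
$$\mathbb P(I\text{ is bad})\le e^{-2c_1\psi(|I|)},\qquad\sum_{k>k_0}2^ke^{-c_1\psi(2^k)}\le\tau/24.$$
If $t$ is not the right end of a bad interval, martingale convergence gives $|U_t-U_t^{[2^{k_0}]}|\le\tau/4$. So if at most $\tau n/4$ points of $[1,n]$ are such right ends, then
$$\sum_{t=1}^n\big(U_t-U_t^{[2^{k_0}]}\big)\le3\tau n/4.$$
By (5), it remains to bound the probability that there are more such points.

A bad interval longer than $n$ ends in $[1,n]$ with probability at most $n\sum_{2^k>n}e^{-2c_1\psi(2^k)}\le Ce^{-c\psi(n)}$.

Let $\mathcal I$ be the set of intervals that end in $[1,n]$ and have length $2^k\le n$ with $k>k_0$. Let $T$ be the largest total length of a disjoint family of bad intervals from $\mathcal I$. By the Vitali covering lemma, the bad intervals of $\mathcal I$ cover at most $3T$ points. It thus suffices to bound $\mathbb P(T>\tau n/12)$.

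Now set $\lambda=c_1\psi(n)/n$, so that $\lambda|I|\le c_1\psi(|I|)$ for $I\in\mathcal I$. Expanding $\prod_I\{1+(e^{\lambda|I|}-1)\}$ over a family that attains $T$ gives
$$e^{\lambda T}\le\sum_{\mathcal J}\prod_{I\in\mathcal J}(e^{\lambda|I|}-1)\mathbf 1_{\{I\text{ is bad}\}},$$
where $\mathcal J$ runs over all disjoint subfamilies of $\mathcal I$. The factors in each product are independent. Using $e^x-1\le xe^x$, we get
$$\mathbb Ee^{\lambda T}\le\exp\Big(\sum_{I\in\mathcal I}(e^{\lambda|I|}-1)\mathbb P(I\text{ is bad})\Big)\le\exp\Big(\lambda n\sum_{k>k_0}2^ke^{-c_1\psi(2^k)}\Big)\le e^{\lambda\tau n/24}.$$
Therefore $\mathbb P(T>\tau n/12)\le e^{-c_1\tau\psi(n)/24}$. $\square$

Write $\Lambda_n=L(Z_0)\cdots L(Z_{n-1})$, with $\Lambda_0=1$.

**Lemma 2.** *Under A1, A3 and A4, one can take $K=e^h$ in A4, where $h-\log\Lambda_m$ is bounded and $h$ is Lipschitz in the covariates, uniformly in the noise.*

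*Proof.* By successive conditioning in A3, the inequality in A4 also holds with $\Lambda_m$ in place of $K$. Let $w=\log(K/\Lambda_m)$ and let $w_M$ be its truncation to $[-M,M]$. Since $e^{-w_M}\le e^{-w}+e^{-M}$, the inequality holds with $(1+e^{-M})\Lambda_me^{w_M}$ in place of $K$.

Write $\mathbf z$ and $\mathbf e$ for the covariate and noise arguments, and set
$$w_{M,j}(\mathbf z,\mathbf e)=\sup_{\mathbf z'\in\mathcal Z^m}\big\{w_M(\mathbf z',\mathbf e)-j|\mathbf z-\mathbf z'|\big\}.$$
This function is bounded and $j$-Lipschitz in $\mathbf z$. By continuity of $w_M$ in $\mathbf z$, it is measurable and decreases to $w_M$ as $j\to\infty$. Take
$$h=\log\Lambda_m+w_{M,j}+\log(1+e^{-M}).$$
As $j\to\infty$ and then $M\to\infty$, $\mathbb Eh$ tends to $\mathbb E\log K<0$. $\square$

### 6.2 Proof of Theorem 1

Let $\rho=\psi$ in cases (N) and (B), and $\rho=\widetilde\psi$ in case (P).

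**Step 1: forgetting the initial state.** Take $h$ from Lemma 2, set $U_j=h(\zeta_{(j-1)m+1},\ldots,\zeta_{jm})$ and write $\mathbb EU_0=-4\gamma<0$. Then $U$ is a Bernoulli shift over the blocks of $m$ innovations, and $\delta_j(U)\le Ce^{-c\psi(j)}$. It is bounded if $b_0=0$, and it has an exponential moment in general. Lemma 1 gives
$$\mathbb P(U_1+\cdots+U_n>-3\gamma n)\le Ce^{-c\rho(n)}.$$
For $\mathcal F_0$-measurable $V,V'$, iterating A4 gives
$$\mathbb E\big[e^{-U_1-\cdots-U_n}d\big(f_1^{nm}(V),f_1^{nm}(V')\big)\,\big|\,\mathcal F_0\big]\le d(V,V').$$
Apply Markov's inequality at level $e^{2\gamma n}$ on the event $\{d(V,V')\le e^{\gamma n}\}$. We obtain
$$\mathbb P\big(d(f_1^{nm}(V),f_1^{nm}(V'))>e^{-\gamma n}\big)\le Ce^{-c\rho(n)}+\mathbb P\big(d(V,V')>e^{\gamma n}\big).\tag{6}$$
The same bound holds after any shift in time.

**Step 2: growth.** Let $D=0$ in case (N), and $D=1+\mathbb E\log L(Z_0)$ otherwise. Lemma 1, applied to $\log L(Z_t)$, gives
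$$\mathbb P(\Lambda_\ell>e^{D\ell})\le Ce^{-c\rho(\ell)}.\tag{7}$$
In case (N) the left side is zero.

Put $Y_0=x_0$ and $Y_s=f_1^s(x_0)$. For $R\ge1$, the events $\Gamma_s=\{\Lambda_s\le R,\ \max_{0\le i<s}|Z_i|\le R\}$ are decreasing, and $\Gamma_s\in\mathcal F_{s-1}$. By A2 and A3,
$$\mathbb E\big[|Y_s|\,\big|\,\mathcal F_{s-1}\big]\le L(Z_{s-1})|Y_{s-1}|+C(1+|Z_{s-1}|)^b.$$
Induction gives $\mathbb E[\mathbf 1_{\Gamma_s}|Y_s|/\Lambda_s]\le CsR^b$. Hence $\mathbb P(\Gamma_s\cap\{|Y_s|>R^{b+2}\})\le Cs/R$.

Let $\Omega_{\ell,R}=\Gamma_\ell\cap\{\max_{s\le\ell}|Y_s|\le R^{b+2}\}$. Using the moment of $Z_0$, we find $c_2>0$ such that
$$\mathbb P(\Omega_{\ell,R}^c)\le\mathbb P(\Lambda_\ell>R)+C\ell^2R^{-c_2}.\tag{8}$$

**Step 3: point 1.** Let $X_t^{(n)}=f_{t-n+1}^t(x_0)$. By (8) with $\ell=m$, the variables $|Y_1|,\ldots,|Y_m|$ have polynomially decaying tails. So (6) gives, for $nm<n'\le(n+1)m$,
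$$\mathbb P\big(d(X_t^{(nm)},X_t^{(n')})>e^{-\gamma n}\big)\le Ce^{-c\rho(n)}.$$
These bounds are summable. By the Borel–Cantelli lemma and completeness, $X_t^{(n)}$ converges almost surely to a Bernoulli shift $X_t$. Summing the bounds gives, with $C_1=(1-e^{-\gamma})^{-1}$,
$$\mathbb P\big(d(X_t,X_t^{(nm)})>C_1e^{-\gamma n}\big)\le Ce^{-c\rho(n)}.\tag{9}$$
By A3, $X_t^{(n+1)}=f_t(X_{t-1}^{(n)})$ tends to $f_t(X_{t-1})$ in probability, so $X$ solves (1).

If $X'$ is another stationary adapted solution, apply (6) to $X_{t-nm}$ and $X'_{t-nm}$ and let $n\to\infty$. This gives $X_t=X_t'$ almost surely.

**Step 4: point 2.** For large $u$, define $R$ by $R^{b+2}=e^u/2$. If $\ell$ is a multiple of $m$ with $e^{D\ell}\le R$, then (7)–(9) give
$$\mathbb P(|X_0|>e^u)\le Ce^{-c\rho(\ell)}+C\ell^2R^{-c_2}.$$
In cases (B) and (P), take the largest such $\ell$, which is of order $u$. In case (N), take $\ell$ of order $R^{c_2/4}$ and use $e^{-c\rho(\ell)}\le C/\ell$.

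**Step 5: point 3.** Let $\tau=e^{-c_3\psi(t)}$. By A1, we can choose $c_3>0$ so that $\mathbb P(|Z_i-Z_i^*|>\tau)\le C\tau$ for all $i\ge t/2$. Define $R$ by $R^{(b+1)^2}=\tau^{-\nu/2}$.

Let $\ell$ be the largest multiple of $m$ with $\ell\le t/2$ and $e^{D\ell}\le R$. Then $\ell\ge c\psi(t)$, and $\ell\ge ct$ in case (N). In all cases,
$$\rho(\ell)\ge c\,\omega(\psi(t)).$$

Put $t_0=t-\ell$ and shift the notation of Step 2 by $t_0$. Thus $Y_s=f_{t_0+1}^{t_0+s}(x_0)$ and $\Lambda_s=\prod_{0\le i<s}L(Z_{t_0+i})$. Let $H_s$ be the event that $\Lambda_s\le R$ and that, for $0\le i<s$,
$$|Z_{t_0+i}|\vee|Z^*_{t_0+i}|\le R,\qquad|Z_{t_0+i}-Z^*_{t_0+i}|\le\tau,\qquad|Y_i^*|\le R^{b+2}.$$
These events decrease in $s$, and $\mathbb P(H_\ell^c)\le2\mathbb P(\Omega_{\ell,R}^c)+C\ell\tau$.

The event $H_s$ belongs to $\mathcal G_{s-1}=\mathcal F_{t_0+s-1}\vee\sigma(\xi')$, which is independent of $\varepsilon_{t_0+s}$. Insert the point $f_{t_0+s}(Y^*_{s-1})$ between $Y_s$ and $Y_s^*$. Assumptions A3 and A2 give, on $H_s$,
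$$\mathbb E\big[d(Y_s,Y_s^*)\,\big|\,\mathcal G_{s-1}\big]\le L(Z_{t_0+s-1})\,d(Y_{s-1},Y^*_{s-1})+CR^{b(b+2)}\tau^\nu.$$
Dividing by $\Lambda_s$ and iterating, we get
$$\mathbb E\big[\mathbf 1_{H_\ell}d(Y_\ell,Y_\ell^*)\big]\le C\ell R^{(b+1)^2}\tau^\nu=C\ell\tau^{\nu/2}.$$
Now $Y_\ell=X_t^{(\ell)}$. Combine Markov's inequality, (7), (8), and (9) for both copies. This yields
$$\mathbb P\big(d(X_t,X_t^*)>2C_1e^{-\gamma\ell/m}+\tau^{\nu/4}\big)\le Ce^{-c\rho(\ell)}+Ct^2e^{-c\psi(t)}.$$
For large $t$, the threshold on the left is at most $e^{-c\psi(t)}$. The right side is at most $Ce^{-c\omega(\psi(t))}$, because $\psi(t)/\log t\to\infty$ and $\omega(u)=O(u)$. $\square$

### 6.3 A construction

All the lower bounds come from one construction. Superposing components that live on widely separated time scales is a classical device in counterexamples to the central limit theorem; see Herrndorf (1983).

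Let $\mathcal L$ be an infinite set of positive integers. For $\ell\in\mathcal L$, take $p_\ell>0$, $\kappa_\ell\ge1$ and an integer $n_\ell\ge1$, with
$$\sum_{\ell\in\mathcal L}(\ell+1)p_\ell\le1/4.\tag{10}$$
Let $\eta_t=(J_t,(\upsilon_{\ell,t})_{\ell\in\mathcal L})$ have independent coordinates. We take $J_t=\ell$ with probability $p_\ell$, and $J_t=0$ otherwise. The $\upsilon_{\ell,t}$ are uniform on $[-1,1]$.

From $\upsilon_{\ell,t-1},\ldots,\upsilon_{\ell,t-n_\ell}$ we form a centred sign $W_{\ell,t}$ in one of two ways.

- The *parity sign* is the product of their signs.
- The *persistent sign* is the sign of the one with the largest modulus.

If $J_s=\ell>0$, the interval $[s,s+\ell]$ is an *episode* of type $\ell$, born at $s$. By (10), each time almost surely lies in finitely many episodes.

Let $I_s$ be the indicator that no episode born before $s$ contains $s$. It depends only on $(J_i)_{i<s}$, and $\pi:=\mathbb EI_0\ge3/4$. An episode born at $s$ is *clean* if $I_s=1$. Clean episodes are disjoint, and a clean episode is the oldest episode at each of its times.

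Set $A_t=\kappa_\ell$ if the oldest episode containing $t-1$ exists, has type $\ell$ and also contains $t$. Set $A_t=0$ otherwise. Thus $A_t$ depends only on $(J_i)_{i<t}$, and $A_tI_t=0$. Finally, set
$$B_t=I_t\sum_{\ell\in\mathcal L}\mathbf 1_{\{J_t=\ell\}}\kappa_\ell^{-\ell}W_{\ell,t}.$$
Since $A_t$ vanishes infinitely often in the past, the recursion $V_t=A_tV_{t-1}+B_t$ has a unique solution. It is
$$V_t=\begin{cases}\kappa_\ell^{\,t-s-\ell}\,W_{\ell,s}&\text{if }t\text{ lies in a clean episode }[s,s+\ell],\\0&\text{otherwise.}\end{cases}\tag{11}$$
Indeed, $A_s=0$ at the birth of a clean episode, and $(A_t,B_t)=(\kappa_\ell,0)$ at its later times. If $t$ lies in no clean episode, then $B_t=0$. In that case either $V_{t-1}=0$, or a clean episode ended at $t-1$ and $A_t=0$. In particular, $|V_t|\le1$ and $\mathbb EV_t=0$.

For $t\ge1$, let $O_t$ be the event that an episode born at a time $s\le0$ contains $t-1$, in the original or in the starred sequence. Then
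$$\mathbb P(O_t)\le2\sum_{\ell\ge t-1}(\ell+1)p_\ell.\tag{12}$$
Outside $O_t$ we have $(A_t,I_t)=(A_t^*,I_t^*)$. Also, $W_{\ell,t}=W_{\ell,t}^*$ whenever $n_\ell<t$.

With parity signs,
$$\mathbb P\big(I_s=\overline I_s=1,\ J_s=\ell,\ W_{\ell,s}\ne\overline W_{\ell,s}\big)\ge p_\ell/4\qquad\text{for }1\le s\le n_\ell.\tag{13}$$
This holds because the three conditions are independent, and the first has probability at least $1/2$.

For persistent signs we use the next lemma. Put $w_\ell=\sum_{i=0}^\ell\kappa_\ell^{-i}\ge1$.

**Lemma 3.** *Let the parameters be given on an infinite set $\mathcal L_0$ satisfying (10). Set $N_\ell=\lfloor n_\ell/\log n_\ell\rfloor$, and assume that $N_\ell p_\ell\to\infty$ and $N_\ell w_\ell^2p_\ell^2\to\infty$. Then there is an infinite set $\mathcal L\subset\mathcal L_0$ for which the construction with persistent signs satisfies*
$$\frac1{\pi w_\ell p_\ell N_\ell}\sum_{t=1}^{N_\ell}V_t\ \Longrightarrow\ \text{the uniform law on }\{-1,1\}\qquad(\ell\to\infty,\ \ell\in\mathcal L).$$

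*Proof.* We choose $\ell_1<\ell_2<\cdots$ recursively and write the index $k$ for $\ell_k$. We require
$$N_kw_k^2p_k^2\ge k\sum_{j<k}(n_j+\ell_j+1),\qquad p_k\max_{j<k}N_j\le2^{-k}.$$
Decompose $V=\sum_jV^{(j)}$ according to the type of the episode in (11).

*Types $j>k$.* An episode of such a type meets $[1,N_k]$ with probability at most $\sum_{j>k}(N_k+\ell_j)p_j$. This tends to $0$.

*Types $j<k$.* Given $(J_t)$, the processes $V^{(j)}$ are independent, centred and bounded by $1$, and $V^{(j)}$ is $(n_j+\ell_j)$-dependent. Their total contribution to the sum has second moment at most
$$2N_k\sum_{j<k}(n_j+\ell_j+1)\le2(w_kp_kN_k)^2/k.$$

*Type $k$.* An episode of this type contains $0$ or $N_k+1$ with probability at most $2(\ell_k+1)p_k$, which tends to $0$. The sign $W_{k,s}$ can change between $s$ and $s+1$ only if the largest of $n_k+1$ moduli is the first or the last. It is therefore constant on $[1,N_k]$, except with probability at most $2N_k/n_k$, which also tends to $0$. Outside these events,
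$$\sum_{t=1}^{N_k}V_t^{(k)}=w_kW_{k,1}\sum_{s=1}^{N_k}I_s\mathbf 1_{\{J_s=\ell_k\}}.$$
The martingale $\sum_{s=1}^{N_k}I_s(\mathbf 1_{\{J_s=\ell_k\}}-p_k)$ has variance at most $N_kp_k=o((N_kp_k)^2)$. By the ergodic theorem, $N_k^{-1}\sum_{s=1}^{N_k}I_s\to\pi$.

The normalized sum thus equals $W_{k,1}+o_{\mathbb P}(1)$. $\square$

### 6.4 Proof of Theorem 2

Multiplying $\psi$ by a constant changes neither A1 nor the orders of $\omega$ and $\omega\circ\psi$. We may therefore assume $\psi(t)\le(t\log\kappa)/2$ for $t\ge1$.

Take $\kappa_\ell=\kappa$ in case (B), and $\kappa_\ell=e^{\psi(\ell)}$ in case (P). For $\alpha>0$, set
$$p_\ell=e^{-\alpha\psi(\ell)},\qquad u_\ell=\ell\log\kappa_\ell,\qquad n_\ell=\max\{n\in\mathbb N:\psi(n)\le u_\ell\}.$$
Let $\mathcal L\subset[\ell_0,\infty)$, with $\ell_0$ so large that (10) holds. Increasing $\ell_0$ makes $\mathbb P(A_0\ne0)$ as small as we wish.

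The process $Z=(A,B)$ is admissible. Indeed, $n_\ell\ge t$ implies $\kappa_\ell^{-\ell}\le e^{-\psi(t)}$. So (12) gives
$$\delta_t(Z)\le\mathbb P(O_t)+2e^{-\psi(t)}\le Ce^{-c\psi(t)}.$$
Moreover, $\mathbb EA_0^{\alpha/2}\le\sum_\ell\ell p_\ell\kappa_\ell^{\alpha/2}<\infty$. The solution of (3) is $X_t=V_{t-1}$.

For large $u$, let $\ell(u)$ be the least integer with $u_\ell>u$. Then
$$\psi(\ell(u))\le2\psi(\ell(u)-1)\le C_0\,\omega(u),\tag{14}$$
where $C_0$ does not depend on $\alpha$. In case (B), this follows from $\ell(u)-1\le u/\log\kappa$. In case (P), it follows from $\psi(\ell)=\widetilde\psi(u_\ell)$. Now take $\alpha=1$ and let $\mathcal L$ contain all integers $\ell\ge\ell_0$.

1. Replace $B_t$ by $1$, which preserves admissibility. At the end of a clean episode of type $\ell$, the solution of $V_t=A_tV_{t-1}+1$ is at least $e^{u_\ell}$. Hence
$$\mathbb P(X_0>e^u)\ge\pi p_{\ell(u)}\ge\pi e^{-C_0\omega(u)}.$$

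2. Keep the original $B_t$, with parity signs. For large $t$, put $\ell=\ell(\psi(t))$. Then $n_\ell\ge t$ and $\ell\le t/2+1$. Apply (13) with $s=t-\ell$. On that event $|V_t-\overline V_t|=2$, so
$$\theta_{t+1}(X)=\theta_t(V)\ge p_\ell/4\ge\tfrac14e^{-C_0\omega(\psi(t))}.\qquad\square$$

### 6.5 Proof of Theorem 3

We use the following result of Peligrad and Utev (2005). A centred square-integrable Bernoulli shift satisfies the invariance principle if
$$\sum_nn^{-3/2}\big\|\mathbb E[G_1+\cdots+G_n|\mathcal F_0]\big\|_2<\infty.$$
Since $G_t^*$ is independent of $\mathcal F_0$, the following condition is therefore sufficient, whether or not $G$ is centred:
$$\big\|\mathbb E[G_t-G_t^*\,|\,\mathcal F_0]\big\|_2=O(t^{-s})\quad\text{for some }s>1/2.\tag{15}$$

**Point 1.** By A1 and Theorem 1, the vector $\mathbf X_t=(X_t,Z_t,\ldots,X_{t-k},Z_{t-k})$ satisfies the bounds in points 2 and 3 of that theorem. Fix a small $c'>0$. Outside an event of probability at most $Ce^{-c\omega(\psi(t))}$, we have
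$$d(\mathbf X_t,\mathbf X_t^*)\le Ce^{-c_4\psi(t)},\qquad|\mathbf X_t|\vee|\mathbf X_t^*|\le e^{c'\psi(t)},$$
where $c_4$ does not depend on $c'$. If $c'$ is small enough, regularity of $g$ then gives $|G_t-G_t^*|\le Ce^{-c\psi(t)}$. Hölder's inequality on the exceptional event yields
$$\|G_t-G_t^*\|_q\le Ce^{-c\omega(\psi(t))},\qquad1\le q<p.$$
Under (4), this decays faster than any power, and (15) follows.

**Point 2.** There are a constant $M$ and infinitely many integers $t$ with $\omega(\psi(t))\le M\log t$. Use the parameters of Section 6.4, and let $\mathcal L_0$ consist of the integers $\ell(\psi(t))$ for sufficiently large such $t$.

Since $n_\ell\ge t$, inequality (14) gives $\psi(\ell)\le C_0M\log n_\ell$ on $\mathcal L_0$. Take $\alpha=(1-\beta)/(2C_0M)$, so that $p_\ell\ge n_\ell^{-(1-\beta)/2}$. Then $N_\ell p_\ell^2\to\infty$, and Lemma 3 applies. Its normalization satisfies $\pi w_\ell p_\ell N_\ell\ge N_\ell^\beta$ for large $\ell$. $\square$

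### 6.6 Proof of Theorem 4

Let $q_j$ be the probability that $f_1^j$ is not constant, with $q_0=1$. On this event, $h$ vanishes on $\lfloor j/m\rfloor$ consecutive blocks. Lemma 1(c), applied to $-h$ along the blocks, gives
$$q_j\le C(\log t)^{ar}(1+j)^{-ar},\qquad0\le j\le t,\quad t\ge2.$$

Fix $t$ and $\ell\le t/2$. Let $\mathcal N_j$ be the event that $f_t^*\circ\cdots\circ f^*_{t-j+1}$ is not constant, and let $\mathcal N_0$ be the sure event. Then $\mathcal N_j$ is independent of $\mathcal F_0$ and has probability $q_j$.

Let $\mathcal D_s=\{f_s\ne f_s^*\}$ and $\Delta_s=1\wedge|Z_s-Z_s^*|$. Considering the last time in $(t-\ell,t]$ at which the maps differ, we find
$$\{X_t\ne X_t^*\}\subset\mathcal N_\ell\cup\bigcup_{0\le j<\ell}(\mathcal D_{t-j}\cap\mathcal N_j).\tag{16}$$
Put $R_t=\|\mathbb P(X_t\ne X_t^*\,|\,\mathcal F_0)\|_r$. Then $\delta_t(X)\le R_t$. Since $r\ge2$, for a function of $(X_t,\ldots,X_{t-k})$ the left side of (15) is at most $C(R_t+\cdots+R_{t-k})$. For points 1 and 2, it thus suffices to bound $R_t$.

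**Point 1.** By F2 and finiteness of $E$, we have $\mathbb P(\mathcal D_s\,|\,\mathcal F_{s-1}\vee\sigma(\xi'))\le C\Delta_{s-1}$. So (16) gives $R_t\le q_\ell+C\ell t^{-a}$. The choice $\ell=\lceil t^{a/(1+ar)}\rceil$ yields $R_t\le t^{-a_1+o(1)}$.

**Point 2.** Under strict exogeneity, the same bound on the probability of $\mathcal D_s$ holds conditionally on $\xi'$, all the $\eta_i$, and the $\varepsilon_i$ with $i\ne s$. For $s=t-j$, these variables determine $\mathcal N_j$. By the conditional Hölder inequality,
$$\mathbb P(\mathcal D_s\cap\mathcal N_j\,|\,\mathcal F_0)\le C\,\mathbb E[\Delta_{s-1}\mathbf 1_{\mathcal N_j}|\mathcal F_0]\le C\,\mathbb E[\Delta_{s-1}^r|\mathcal F_0]^{1/r}q_j^{1-1/r}.$$
Hence
$$R_t\le t^{o(1)}\big\{\ell^{-ar}+t^{-a}\max(1,\ell^{1+a-ar})\big\}.$$
The choice $\ell=\lceil t^{a/(1+a)}\rceil$ yields $R_t\le t^{-a_2+o(1)}$.

**Point 3.** Use the construction of Section 6.3 with $\mathcal L\subset\mathcal L_0=\{4^i:i\ge i_0\}$, where $i_0$ is large, and
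$$\kappa_\ell=1,\qquad p_\ell=\ell^{-1-ar},\qquad n_\ell=\lceil p_\ell^{-1/a}\rceil.$$
Set
$$\varepsilon_t=J_t,\qquad Q_t=\sum_{\ell\in\mathcal L}p_\ell W_{\ell,t},\qquad Z_{t-1}=(A_t,I_t,Q_t).$$
The vector $Z_{t-1}$ is a function of $(\eta_s)_{s<t}$, as required. Assumption F1 holds because, by (12),
$$\|\Delta_{t-1}\|_r\le\mathbb P(O_t)^{1/r}+2\sum_{\ell:\,n_\ell\ge t}p_\ell=O(t^{-a}).$$

We have $\sum_{j>\ell}p_j\le p_\ell/3$. So two sums $\sum_j\pm p_j$ whose signs first differ at $\ell$ are at distance at least $4p_\ell/3\ge\sum_{j\ge\ell}p_j$. Such a sum $Q$ therefore determines its signs $e_\ell(Q)$. With $e_0=0$, we also get
$$\mathbb P\big(e_{J_0}(Q)\ne e_{J_0}(Q')\big)\le|Q-Q'|.$$
For $A,I\in\{0,1\}$ with $AI=0$, define
$$F\big(x,(A,I,Q),\varepsilon\big)=Ax+I\,e_\varepsilon(Q),\qquad x\in\{-1,0,1\}.$$
Then F2 holds, and F3 holds with $m=1$ and $h=1-A$. The solution is $X=V$.

First take $\mathcal L=\mathcal L_0$ and parity signs. Let $\ell$ be the least element of $\mathcal L$ with $n_\ell\ge t$. It is of order $t^{a/(1+ar)}=o(t)$. The events in (13), for $t-\ell\le s\le t$, are disjoint, and each implies $X_t\ne\overline X_t$. Thus
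$$\theta_t(X)\ge\ell p_\ell/4\ge ct^{-a_1}.$$

Now suppose $a_1<1/2$, which forces $a<1$. Here $p_\ell$ is of order $n_\ell^{-a}$, and $w_\ell p_\ell=(\ell+1)p_\ell$ is of order $n_\ell^{-a_1}$. So Lemma 3 applies, and the convergence of types theorem concludes the proof. $\square$

### 6.7 Proofs of Propositions 1–3

**Proposition 1.** Choose $o\in(0,1]$ with $\mathbb E|\varepsilon_0|^{2o}<\infty$. In both models,
$$|F(x,z,\varepsilon)-F(y,z,\varepsilon)|_{vec}\preceq M(z,\varepsilon)|x-y|_{vec},\qquad\|M(z,\varepsilon)\|\le C(1+\varepsilon^2)(1+|z|)^b.$$
One can take $b=0$ when the lag coefficients are bounded. This gives A3, and A4 follows from Note 1 of Section 2.1. Regularity of the coefficient functions gives A2.

**Proposition 2.** The identity $\mathbb E|N^{(0)}_u-N^{(0)}_v|=|u-v|$ gives A2, A3 and the coordinatewise bound in Note 3 of Section 2.1. Assumption A4 follows from that note in the first case, and from Note 2 in the second.

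**Proposition 3.** Assumption F2 follows from the Lipschitz conditions. In the binary and categorical models respectively, set
$$\phi(z,\varepsilon)=1\wedge\big(\varepsilon+\min_yg(y,z)\big)^+,\qquad\phi(z,\varepsilon)=\big(\min_yP_z(1|y)-\varepsilon\big)^+.$$
Take $m=q$ and $h=\prod_{i=1}^q\phi(\zeta_i)$. If $h>0$, then $Y_1=\cdots=Y_q=1$ for every initial state. For every $z$ we have $\mathbb P(\phi(z,\varepsilon_0)>0)>0$, so successive conditioning gives $\mathbb P(h>0)>0$. This proves F3. $\square$
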